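\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{tikz}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\newcommand{\pr}{\operatorname{P}}
\newcommand{\lest}{\le_{\rm st}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fin}{F_{\rm in}}
\newcommand{\Fout}{F_{\rm out}}
\newcommand{\Fint}{F_{\rm int}}

\begin{document}

\title{Flow coupling at two speeds and\\ sharp throughput bounds in general networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear Markov queueing network with monotone rates, making links faster never lowers the throughput. This paper determines how much of that principle survives on an arbitrary directed graph. For finite state spaces, and under the rate conditions of the linear case, a speed-up can divide the long-run throughput by at most $\min\{v,\,1+v/2\}$, where $v$ is the mean number of node visits per job in the faster network. The proof couples the two networks while running the slower one at \emph{double speed}. The bound is optimal for every real $v\ge 1$, even for exclusion processes on acyclic graphs. We also construct acyclic exclusion processes with $n$ nodes of bounded degree in which raising some rates lowers the throughput from at least $n/3$ to at most $9$.
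\end{abstract}

\section{Introduction}

\subsection{Throughput comparison beyond linear networks}

A common way to bound the throughput of a queueing network from below is to slow down some of its links until the model becomes tractable. This relies on the principle that higher rates give higher throughput. Leskel\"a \cite{Leskela} proved the principle in the strong stochastic order for open linear networks, under monotonicity conditions on the rates, and asked for an extension to two-way flows and more general topologies. The conditions can be imposed link by link on any directed graph. When they hold, we call the second network a \emph{speed-up} of the first.

This paper finds the best throughput comparison that the conditions imply. Let $\theta$ and $\theta'>0$ be the long-run throughputs of a finite-state Markov network and of a finite-state speed-up, and let $v$ be the mean number of node visits per job in the latter. We prove that
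\begin{equation}
 \label{eq:Intro}
 \theta \ \le \ \min\{v,\ 1+v/2\}\ \theta'
\end{equation}
on every graph, cycles and two-way links included, and that the constant cannot be lowered for any $v\ge1$ (Theorems~\ref{the:Main} and~\ref{the:Sharp}). The same theorems give the optimal constant when the rates grow by at most a given factor. On acyclic networks with $n$ nodes, the supremum of $\theta/\theta'$ is thus $1+n/2$ for even $n$, and within $1/2$ of this for odd $n$. It remains of order $n$ for exclusion processes of bounded degree (Theorem~\ref{the:Ladder}). A strong stochastic ordering also survives. In an acyclic network started empty, it holds with the optimal factor $k+1$ when at most $k$ internal links on each path are altered (Theorem~\ref{the:Strong}).

Other comparison results for general networks order populations rather than flows (e.g.\ \cite{GLS,LM}), or compute Markov reward bounds for a given pair of models \cite{BG}. That an improvement can harm a network is Braess's paradox \cite{Braess}. It has been exhibited in electrical circuits \cite{CH}, and in queueing networks \cite{CK,Ziedins} and exclusion processes \cite{BS} whose users choose their routes selfishly. The closest quantitative results concern travel times in static selfish routing. There the worst ratio is $\lfloor n/2\rfloor$ on $n$ vertices, source and sink included \cite{Roughgarden}, and $k+1$ when $k$ links are added \cite{LRTW}; see \cite{CDW,MLS} for deterministic flows over time. Our constants resemble these, and our examples borrow from that literature the idea of chaining copies of Braess's graph. Those results are about deterministic equilibria, however, and do not apply to Markov networks. We are not aware of an earlier worst-case bound for the latter on general topologies.

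\subsection{Motivating example}
\label{sec:Example}

Take two single-server queues in series, each with room for $s\ge2$ jobs. The arrival rate and both service rates equal one. Arrivals to a full first queue are lost, and the first server waits while the second queue is full. Now add two side links of rate $s$. One removes a job from queue~1 while it is full, and the other brings a new job to queue~2 while it is empty. Every rate is increasing\footnote{The words `increasing' and `decreasing' are used in the weak sense.} in the length of the queue that the job leaves and decreasing in the length of the queue that it joins.

If the first server is switched off, the queues work independently. Each is served or fed by its side link, and together they carry $2s/(s+1)$ jobs per unit time. If the server is switched on, then queue~1 is seldom full and queue~2 is seldom empty. The side links become almost idle, and Proposition~\ref{the:Zigzag} will show that the throughput is at most $1+6/(s-1)$. For large $s$, switching the server on costs half of the throughput.

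In this example a job that crosses the accelerated link displaces one other job. The coupling of \cite{Leskela} can be adapted to show that no crossing does more damage than this, which gives the term $v$ in \eqref{eq:Intro}. On long routes this count is too large by a factor of almost two. To see why, we will run the slower network at twice its normal speed. Then each jump of the faster network, now including arrivals and departures, is still charged at most one unit on average, but these charges pay for twice as much flow.

\section{Networks and their couplings}

\subsection{Markov dynamics and throughput}

We use the model of \cite{Leskela}. The nodes form a finite set $N$, the symbol $0$ stands for the outside world, and $L$ is a set of links $(i,j)$ between distinct elements of $N\cup\{0\}$. A link is \emph{internal} if both of its ends are in $N$. A \emph{population process} is a Markov jump process $X$ on a set $S\subset\Z_+^N$ which moves from $x$ to $x-e_i+e_j$ at rate $\alpha_{i,j}(x)$ for $(i,j)\in L$. Here $e_i$ is a unit vector, $e_0=0$, and moves out of $S$ have rate zero. A link is \emph{active} in a state if its rate there is nonzero. Throughout the paper, state spaces are finite and all processes start from the empty state.

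Let $F_{i,j}(t)$ count the jumps across $(i,j)$ up to time $t$. We write $\Fin$, $\Fout$ and $\Fint$ for the sums of these counters over the links $(0,j)$, the links $(i,0)$ and the internal links. The law of $X(t)$ converges to a stationary distribution $\pi$, whether or not $X$ is irreducible. Hence
\[
 \theta_{i,j} \ = \ \lim_{t\to\infty} \frac{\E F_{i,j}(t)}{t} \ = \ \sum_x \pi(x)\alpha_{i,j}(x)
\]
exists, and these flow rates are conserved at every node. The \emph{throughput} is $\theta=\sum_j\theta_{0,j}=\sum_i\theta_{i,0}$. When $\theta>0$, the \emph{mean route length}
\[
 v(X) \ = \ 1+\frac1\theta\sum_{(i,j)\ \text{internal}}\theta_{i,j}
\]
is the long-run number of node visits per admitted job.

A network is \emph{acyclic} if its internal links form no directed cycle. Its \emph{depth} $\ell$ is then the largest number of nodes on a directed path in $N$. Every job crosses at most $\ell-1$ internal links, so that $\Fint(t)\le(\ell-1)\Fin(t)$ and $v(X)\le\ell$.

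\subsection{Speed-ups}
\label{sec:SpeedUps}

Let $X$ and $X'$ be population processes on the same graph, and mark all quantities related to $X'$ with a prime. We set $x_0=x_0'=0$ for all states. We call $X'$ a \emph{speed-up} of $X$ if
\begin{equation}
 \label{eq:Up}
 x_i\le x_i' \ \text{ and } \ x_j\ge x_j' \quad\implies\quad \alpha_{i,j}(x)\le\alpha_{i,j}'(x')
\end{equation}
for all $(i,j)\in L$, $x\in S$ and $x'\in S'$. On a linear network these are the hypotheses of \cite[Theorem~3.1]{Leskela}. For $\rho\in[0,1]$, a speed-up is \emph{$\rho$-bounded} if in addition
\begin{equation}
 \label{eq:Down}
 x_i\ge x_i' \ \text{ and } \ x_j\le x_j' \quad\implies\quad \alpha_{i,j}(x)\ge\rho\,\alpha_{i,j}'(x')
\end{equation}
for all internal links. Every speed-up is $0$-bounded.

Rates are called \emph{locally monotone} if the rate of each link $(i,j)$ is a function of $(x_i,x_j)$ that is increasing in $x_i$ and decreasing in $x_j$. Suppose that $\alpha'$ is locally monotone, that $S\subset S'$, and that $\rho\alpha'\le\alpha\le\alpha'$ on $S$. Comparing both sides of \eqref{eq:Up} and \eqref{eq:Down} with $\alpha_{i,j}'(x)$ shows that $X'$ is then a $\rho$-bounded speed-up of $X$.

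An \emph{exclusion network} has $S=\{0,1\}^N$ and $\alpha_{i,j}(x)=\gamma_{i,j}\,x_i(1-x_j)$ for constants $\gamma_{i,j}\ge0$, where a factor referring to node $0$ is omitted. These rates are locally monotone, so raising any of the constants gives a speed-up.

\subsection{Marching soldiers at two speeds}

Fix $c\ge1$. The process $(X(ct))_{t\ge0}$ has rates $c\alpha$. We join it to $X'$ by the marching soldiers coupling \cite{Chen,Leskela}. In a state $(x,x')$, a jump across $(i,j)$ is made
\begin{align*}
 \text{by both processes} &\quad\text{at rate}\quad \min\{c\alpha_{i,j}(x),\,\alpha_{i,j}'(x')\},\\
 \text{by $X$ alone} &\quad\text{at rate}\quad (c\alpha_{i,j}(x)-\alpha_{i,j}'(x'))_+,\\
 \text{by $X'$ alone} &\quad\text{at rate}\quad (\alpha_{i,j}'(x')-c\alpha_{i,j}(x))_+,
\end{align*}
where $a_+=\max\{a,0\}$. Each process, together with its flow counters, has the correct law. We call this the \emph{coupling at speed $c$}.

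\subsection{The lead process}

On a general graph the flows cannot be ordered link by link. We follow instead the single quantity
\[
 Y(t) \ = \ \Fin(ct)-\Fin'(t)+\sum_{i\in N}\big(X_i'(t)-X_i(ct)\big)_+ ,
\]
which satisfies $Y(0)=0$ and $\Fin(ct)\le\Fin'(t)+Y(t)$. The sum is the discrepancy count familiar from attractive particle systems \cite{Cocozza,Liggett}; see \cite{CLS} for a deterministic counterpart.

\begin{lemma}
\label{the:Lead}
A jump across $(i,j)$ from the state $(x,x')$ increases $Y$ by at most one. It increases $Y$ only if
\begin{itemize}
 \item[(a)] $X$ jumps alone, $x_i\le x_i'$ and $x_j\ge x_j'$, or
 \item[(b)] $X'$ jumps alone, the link is internal, $x_i\ge x_i'$ and $x_j\le x_j'$.
\end{itemize}
\end{lemma}

\begin{proof}
A joint jump leaves $Y$ unchanged. A jump of $X$ alone changes $Y$ by
\[
 1(x_i\le x_i')-1(x_j<x_j').
\]
By the convention $x_0=x_0'=0$, this formula is also valid for arrivals and departures. A jump of $X'$ alone across an internal link changes $Y$ by
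\[
 1(x_j\le x_j')-1(x_i<x_i').
\]
An arrival to $X'$ alone changes $Y$ by $1(x_j\le x_j')-1\le0$, and a departure from $X'$ alone changes it by $-1(x_i<x_i')\le0$.
\end{proof}

\section{Open networks of arbitrary topology}

\subsection{Strong ordering of flows}

We write $\lest$ for the strong stochastic order of processes. To establish it, it suffices to find a coupling under which the paths are almost surely ordered.

\begin{theorem}
\label{the:Strong}
Let $X'$ be a speed-up of $X$. Let $D$ be a set of internal links such that \eqref{eq:Down} holds with $\rho=1$ on all internal links outside $D$. Then
\begin{equation}
 \label{eq:Strong}
 (\Fin(t))_{t\ge0} \ \lest \ \Big(\Fin'(t)+\sum_{(i,j)\in D}F_{i,j}'(t)\Big)_{t\ge0}.
\end{equation}
If the network is acyclic and every directed path in $N$ has at most $k$ links in $D$, then
\begin{equation}
 \label{eq:StrongK}
 (\Fin(t))_{t\ge0} \ \lest \ \big((k+1)\Fin'(t)\big)_{t\ge0}.
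\end{equation}
\end{theorem}

\begin{proof}
Use the coupling at speed one. By \eqref{eq:Up}, jumps of type (a) in Lemma~\ref{the:Lead} have rate zero. By \eqref{eq:Down}, so do jumps of type (b) across links outside $D$. Hence $Y(t)\le\sum_{(i,j)\in D}F_{i,j}'(t)$ for all $t$ almost surely, which gives \eqref{eq:Strong}. In the acyclic case each of the $\Fin'(t)$ admitted jobs contributes at most $k$ to this sum, and \eqref{eq:StrongK} follows.
\end{proof}

In the locally monotone setting of Sec.~\ref{sec:SpeedUps}, one may take $D$ to be the set of internal links whose rates were changed. In particular, if only arrivals and departures are accelerated, then $\Fin\lest\Fin'$ on every topology.

\subsection{Ordering of throughputs}

The next theorem and its converse, Theorem~\ref{the:Sharp}, form the main result. Define
\[
 \Gamma_\rho(v) \ = \ 1+(1-\rho)\min\{v-1,\ v/2\}, \qquad v\ge1,
\]
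so that $\Gamma_0(v)$ is the constant in \eqref{eq:Intro}.

\begin{theorem}
\label{the:Main}
Let $X'$ be a $\rho$-bounded speed-up of $X$. Then for all $c\ge1$ and $t\ge0$,
\begin{equation}
 \label{eq:Horizon}
 \E\Fin(ct) \ \le \ c\E\Fin'(t)+(c-1)\E\Fout'(t)+\max\{c-1,\,1-c\rho\}\E\Fint'(t).
\end{equation}
If $\theta'>0$, then
\begin{equation}
 \label{eq:Main}
 \theta \ \le \ \Gamma_\rho(v(X'))\,\theta'.
\end{equation}
If the network is acyclic with depth at most $\ell$, then $\theta\le\Gamma_\rho(\ell)\,\theta'$, also when $\theta'=0$.
\end{theorem}

\begin{proof}
Use the coupling at speed $c$. Fix a state $(x,x')$ and a link, and abbreviate the two rates of the link by $\alpha$ and $\alpha'$. In case (a) of Lemma~\ref{the:Lead}, condition \eqref{eq:Up} gives $\alpha\le\alpha'$. Such jumps therefore occur at rate
\[
 (c\alpha-\alpha')_+ \ \le \ (c-1)\alpha'.
\]
In case (b), condition \eqref{eq:Down} gives $\alpha\ge\rho\alpha'$, and the rate is
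\[
 (\alpha'-c\alpha)_+ \ \le \ (1-c\rho)_+\,\alpha'.
\]
At most one of the two left sides is nonzero. Hence an internal link increases $Y$ at rate at most $\max\{c-1,1-c\rho\}\alpha'$, and any other link does so at rate at most $(c-1)\alpha'$. Since $\E F_{i,j}'(t)=\E\int_0^t\alpha_{i,j}'(X'(u))\,du$, summing over the links and integrating gives
\[
 \E Y(t) \ \le \ (c-1)\big(\E\Fin'(t)+\E\Fout'(t)\big)+\max\{c-1,\,1-c\rho\}\E\Fint'(t).
\]
Together with $\Fin(ct)\le\Fin'(t)+Y(t)$, this proves \eqref{eq:Horizon}.

Let $v=v(X')$, or let $v=\ell$ in the acyclic case. In both cases the internal flow rates of $X'$ add up to at most $(v-1)\theta'$. Dividing \eqref{eq:Horizon} by $t$ and letting $t\to\infty$, we obtain
\[
 c\,\theta \ \le \ \big(2c-1+\max\{c-1,\,1-c\rho\}(v-1)\big)\,\theta'.
\]
The choice $c=1$ gives $\theta\le(1+(1-\rho)(v-1))\theta'$. For $c=2/(1+\rho)$ we have $1-c\rho=c-1$, so the right side equals $(c+(c-1)v)\theta'$. Because $(c-1)/c=(1-\rho)/2$, this gives $\theta\le(1+(1-\rho)v/2)\theta'$.
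\end{proof}

When cycles are allowed, $v(X')$ cannot be replaced by any function of the number of nodes. Take the linear exclusion network with two nodes and unit rates, and add the link $(2,1)$ with rate $R$. Then $R\,\pi'(0,1)=\theta_{2,1}'\le\theta_{1,2}'\le1$, and balance at the state $(1,1)$ gives $\pi'(1,1)=\pi'(0,1)$. Hence $\theta'\le2/R$.

\section{Extremal networks}

In this section, probabilities and expectations of states refer to the limiting distribution of the process under discussion. Under this distribution, every function of the state has mean drift zero.

\subsection{A tandem queue with side links}

We first chain $k$ copies of the example in Sec.~\ref{sec:Example}; see Figure~\ref{fig:Zigzag}. Let $N=\{1,\dots,2k\}$ and $S=S'=\{0,\dots,s\}^N$, where $k\ge1$ and $s\ge2$. We read the node label $2k+1$ as $0$. The \emph{main links} $(i,i+1)$, $i=0,\dots,2k$, have rates
\[
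 r_i\,1(x_i>0)\,1(x_{i+1}<s),
\]
where an indicator referring to node $0$ is omitted. The \emph{side links} are $(i,0)$ with rate $s\,1(x_i=s)$ for odd $i\in N$, and $(0,i)$ with rate $s\,1(x_i=0)$ for even $i\in N$. In $X$ we take $r_i=1$ for even $i$ and $r_i=\rho$ for odd $i$. In $X'$ we take $r_i=1$ for all $i$. The network is acyclic with depth $2k$ and its rates are locally monotone, so $X'$ is a $\rho$-bounded speed-up of $X$.

\begin{figure}[h]
\centering
\begin{tikzpicture}[>=stealth,q/.style={circle,draw,minimum size=7mm}]
 \foreach \i in {1,2,3,4} \node[q] (n\i) at (2.2*\i,0) {\i};
 \draw[->] (0.5,0) -- node[above]{$1$} (n1);
 \draw[->] (n1) -- node[above]{$r_1$} (n2);
 \draw[->] (n2) -- node[above]{$1$} (n3);
 \draw[->] (n3) -- node[above]{$r_3$} (n4);
 \draw[->] (n4) -- node[above]{$1$} (10.5,0);
 \foreach \i in {1,3} \draw[->] (n\i) -- node[right]{\small if full} (2.2*\i,-1.4);
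 \foreach \i in {2,4} \draw[->] (2.2*\i,-1.4) -- node[right]{\small if empty} (n\i);
\end{tikzpicture}
\caption{\label{fig:Zigzag} The tandem queue with side links for $k=2$.}
\end{figure}

\begin{proposition}
\label{the:Zigzag}
For these processes,
\[
 \theta \ \ge \ 1+k(1-\rho)-\frac{2k}{s}
 \qquad\text{and}\qquad
 \theta' \ \le \ 1+\frac{4k+2}{s-1}.
\]
\end{proposition}

\begin{proof}
Consider first $X$. Flow conservation at the odd nodes gives
\[
 \theta \ = \ \theta_{2k,0}+\sum_{i\ \rm odd}\theta_{i,0}
 \ = \ \sum_{i\ \rm even}\theta_{i,i+1}-\sum_{i\ \rm odd}\theta_{i,i+1}.
\]
The last sum is at most $k\rho$. For odd $i\in N$ we have $s\pr(x_i=s)=\theta_{i,0}\le\theta_{i-1,i}\le1$. For even $i\in N$ we have $s\pr(x_i=0)=\theta_{0,i}\le\theta_{i,i+1}\le1$. A main link with even $i$ is inactive only if one of these events occurs at one of its ends, and every node is an end of exactly one such link. These $k+1$ links thus carry a total flow of at least $k+1-2k/s$, which proves the first bound.

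For $X'$, let $y_i=x_i-s/2$ for $i\in N$, let $y_0=0$, and define $Q(x)=\frac12\sum_i y_i^2$. A jump across a main link changes $Q$ by at most $y_{i+1}-y_i+1$. The differences $y_{i+1}-y_i$ sum to zero over all main links. An inactive main link has $y_i=-s/2$ or $y_{i+1}=s/2$, so its difference is nonnegative. The active main links all have rate one, and therefore contribute at most $2k+1$ to the drift of $Q$. Every jump across a side link lowers $Q$ by $(s-1)/2$. Since the mean drift is zero, the side links carry a total flow of at most $(4k+2)/(s-1)$. The only other way out of the network is the link $(2k,0)$, whose flow is at most one.
\end{proof}

\subsection{Layered exclusion networks}
\label{sec:Layers}

The previous example uses large buffers and threshold rules. For $\rho=0$, neither is needed. Fix integers $k,w\ge1$ and a number $M>0$. Take nodes $a_{m,r}$ and $b_{m,r}$ for $1\le m\le k$ and $1\le r\le w$, and read $b_{0,r}$ and $a_{k+1,r}$ as node~$0$. The exclusion network $X$ has
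\begin{itemize}
 \item \emph{main links} $(b_{m,r},a_{m+1,r})$ of rate $1$, for $0\le m\le k$ and all $r$;
 \item \emph{side links} $(a_{m,r},0)$ and $(0,b_{m,r})$ of rate $M$, for $1\le m\le k$ and all $r$;
 \item \emph{cross links} $(a_{m,r},b_{m,r'})$ of rate $0$, for $1\le m\le k$ and all $r,r'$.
\end{itemize}
The speed-up $X'$ raises the rate of every cross link to one. The network is acyclic with depth $2k$.

\begin{proposition}
\label{the:Layers}
For these processes, $\theta\ge w(k+1-2k/M)$. If $M\ge9$, then $\theta'\le w+Mk\sqrt{3w}$.
\end{proposition}

\begin{proof}
In $X$ every job crosses exactly one main link. Flow conservation shows that each $a$-node is occupied, and each $b$-node is vacant, with probability at most $1/M$. A main link is inactive only if one of these events occurs at one of its ends. Summing over the $w(k+1)$ main links gives the first bound.

For $X'$, let $y_m$ be the number of occupied nodes $a_{m,r}$ and $z_m$ the number of vacant nodes $b_{m,r}$, with $z_0=y_{k+1}=0$. Let $u_m$ be the number of inactive main links $(b_{m,r},a_{m+1,r})$, so that $0\le u_m\le z_m+y_{m+1}$ for $0\le m\le k$. The flow into the nodes $a_{m,r}$ of a given layer $m$ is at most $w$, and so is the flow out of the nodes $b_{m,r}$. The cross links of the layer have total rate $y_mz_m$. Hence
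\begin{equation}
 \label{eq:LayerFlows}
 \E y_mz_m\le w, \qquad M\E y_m\le w, \qquad M\E z_m\le w.
\end{equation}

The difference $d_m=y_m-z_m$, $1\le m\le k$, is not affected by jumps across cross links. It increases by one at rate $w-u_{m-1}+Mz_m$ and decreases by one at rate $w-u_m+My_m$. By \eqref{eq:LayerFlows}, the sum of these rates has mean at most $4w$. As $d_m^2$ has mean drift zero,
\[
 M\E d_m^2 \ \le \ \E d_m(u_m-u_{m-1})+2w.
\]
We sum this over $m$ and write $|\cdot|$ for the Euclidean norm. The Cauchy--Schwarz inequality gives $\sum_m d_m(u_m-u_{m-1})\le2|d||u|\le|d|^2+|u|^2$. Moreover,
\[
 |u|^2 \ \le \ 2\big(|y|^2+|z|^2\big) \ = \ 2|d|^2+4\sum_m y_mz_m.
\]
It follows that $M\E|d|^2\le3\E|d|^2+6kw$, so $\E|d|^2\le kw$ for $M\ge9$. Then $\E|y|^2\le\E|d|^2+2kw\le3kw$, and $\E\sum_m y_m\le k\sqrt{3w}$. The claim follows because the departure rate is at most $w+M\sum_m y_m$.
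\end{proof}

\subsection{Optimality of the bounds}

\begin{theorem}
\label{the:Sharp}
Let $\rho\in[0,1]$.
\begin{itemize}
 \item[(i)] For every real $v\ge1$, the supremum of $\theta/\theta'$ over all pairs in which $X'$ is a $\rho$-bounded speed-up of $X$ with $\theta'>0$ and $v(X')\le v$ equals $\Gamma_\rho(v)$. The supremum is the same over acyclic networks with locally monotone rates and, for $\rho=0$, over acyclic exclusion networks.
 \item[(ii)] For even $n\ge2$, the supremum of $\theta/\theta'$ over $\rho$-bounded speed-ups with $\theta'>0$ on acyclic networks with $n$ nodes equals $1+(1-\rho)n/2$.
 \item[(iii)] For every $k\ge0$, the factor $k+1$ in \eqref{eq:StrongK} cannot be replaced by a smaller constant.
\end{itemize}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{the:Main}, because $\Gamma_\rho$ is increasing. That theorem also shows that $\theta>0$ implies $\theta'>0$ in an acyclic network.

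Letting $s\to\infty$ in Proposition~\ref{the:Zigzag} gives networks with $2k$ nodes in which $\theta/\theta'$ approaches $1+k(1-\rho)=\Gamma_\rho(2k)$. This proves (ii). For $\rho=0$ these pairs differ on $k$ links only, and the ratio approaches $k+1$. The ordering \eqref{eq:StrongK} with a factor $C$ would imply $\theta\le C\theta'$, so (iii) follows for $k\ge1$. For $k=0$, take $X=X'$.

The same networks prove (i) for $v=2k$. For $\rho=0$ we may instead use the exclusion networks of Proposition~\ref{the:Layers}, with $M=w^{1/4}$ and $w\to\infty$. For $v=1$, let $X=X'$ be a linear exclusion network with one node.

Any other $v$ can be written as $pv_1+(1-p)v_2$, where $0<p<1$ and $v_1,v_2$ are consecutive terms of the sequence $1,2,4,6,\dots$. The function $\Gamma_\rho$ is affine on $[v_1,v_2]$. Choose pairs for $v_1$ and $v_2$ whose ratios are within $\varepsilon$ of $\Gamma_\rho(v_1)$ and $\Gamma_\rho(v_2)$. Multiply all rates in each pair by a constant, so that the two speed-ups have throughputs $p$ and $1-p$. This changes neither the ratios nor the mean route lengths. The disjoint union of the two pairs has $\theta'=1$, $v(X')\le v$ and $\theta\ge\Gamma_\rho(v)-\varepsilon$.
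\end{proof}

For odd $n\ge3$, adding an isolated node shows that the supremum in (ii) lies between $1+(1-\rho)(n-1)/2$ and $1+(1-\rho)n/2$.

\subsection{Exclusion networks of bounded degree}

The layers of Sec.~\ref{sec:Layers} are made wide in order to average out random fluctuations. One might therefore hope for a bound that is sublinear in the number of nodes when all buffers have size one. The next result rules this out. Together with Theorem~\ref{the:Main}, it shows that the worst ratio for acyclic exclusion networks with $n$ nodes lies between $n/27$ and $1+n/2$.

\begin{theorem}
\label{the:Ladder}
For every $n\ge3$ there is an acyclic exclusion network with at most $n$ nodes, each incident to at most five links, such that $\theta\ge n/3$, while raising some of the rate constants gives $\theta'\le9$.
\end{theorem}

The construction passes surplus jobs forward and vacancies backward until they are absorbed. The resulting dynamics is a two-sided relative of the pushing exclusion process studied in \cite{Ghosal}. We control it by an exponential transform of its height function, a device due to G\"artner \cite{Gartner}.

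\begin{proof}
Let $k=\lfloor n/3\rfloor$. Take the process $X$ of Sec.~\ref{sec:Layers} with $w=1$ and $M=6k$, drop the index $r$, and delete the cross links. Then $\theta\ge k+2/3\ge n/3$. Add nodes $q_1,\dots,q_k$, and call
\[
 (a_m,q_m), \quad (q_m,b_m), \quad (a_m,a_{m+1}), \quad (b_{m-1},b_m), \qquad 1\le m\le k,
\]
the \emph{fast links}. Two of them, $(a_k,0)$ and $(0,b_1)$, are already present as side links. The others get rate zero in $X$. The graph is acyclic, as the ordering $a_1,q_1,b_1,a_2,\dots$ shows, and every node is incident to at most five links. We obtain $X'$ by adding $R$ to the rate constant of every fast link.

The generator of $(X',\Fin')$ acts on functions of $(x,f)$ and has the form $G_0+RG_1$. Here $G_0$ is the generator of $(X,\Fin)$, and $G_1$ runs only the fast links, each at unit rate. Call a state \emph{settled} if all $a$-nodes are vacant and all $b$-nodes are occupied. No fast link is active in a settled state. In every other state some fast link is active, namely at the last occupied $a$-node or at the first vacant $b$-node.

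Let us first show that $X'$ is mostly settled. Every jump across a fast link lowers
\[
 U(x) \ = \ \sum_{m=1}^k\big((k+1-m)\,x_{a_m}-m\,x_{b_m}\big)
\]
by at least one. Hence the process generated by $G_1$ reaches a settled state after a bounded number of jumps. Since $U$ has mean drift zero under $\pi'$, we also get
\begin{equation}
 \label{eq:Unsettled}
 \pi'(\text{not settled}) \ \le \ R^{-1}\max_x|G_0U(x)|.
\end{equation}

Let us next express $\theta'$ in terms of a height function. For settled $x$, define
\[
 h_m=f+\sum_{l=1}^m\Big(\frac12-x_{q_l}\Big), \qquad
 Z=\sum_{m=0}^k2^{h_m}, \qquad H(x,f)=\log_2Z.
\]
For other $x$, let $H(x,f)$ be the expected value of $H$ at the point where the $G_1$-process started from $(x,f)$ stops. Then $H$ does not depend on $R$, it satisfies $G_1H=0$, and $H(x,f)=f+H(x,0)$. In particular, $G_0H$ is a function of $x$ only. Under $\pi'$ the mean drift of $f$ is $\theta'$ and that of $H(x,0)$ is zero. Therefore
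\begin{equation}
 \label{eq:ThetaH}
 \theta' \ = \ \sum_x\pi'(x)\,G_0H(x).
\end{equation}

Let us finally bound $G_0H$ in a settled state. The only active links there are the main links $(b_i,a_{i+1})$, $0\le i\le k$. Suppose that link $i$ fires and that the $G_1$-process then runs until it stops. The job placed at $a_{i+1}$ travels along the $a$-nodes. It passes every occupied $q_m$, and it enters each vacant $q_m$ that it reaches with probability $1/2$. Let $J>i$ be the index at which it stops, with $J=k+1$ if it leaves the network. In the same way, the vacancy at $b_i$ travels backward along the $b$-nodes, and each occupied $q_m$ that it reaches fills it with probability $1/2$. Let $I\le i$ be the index at which this happens, with $I=0$ if a new job enters the network instead. The job and the vacancy use disjoint sets of nodes, and no other jumps occur.

In the final state, $h_m$ has increased by one if $I\le m<J$ and is unchanged otherwise. For $m\ge i$, the number of vacant nodes among $q_{i+1},\dots,q_m$ was initially $h_m-h_i+(m-i)/2$. For $m\le i$, the number of occupied nodes among $q_{m+1},\dots,q_i$ was initially $h_m-h_i+(i-m)/2$. In both cases, $h_m$ increases with probability
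\[
 2^{\,h_i-h_m-|m-i|/2}.
\]
Such an increase adds $2^{h_m}$ to $Z$. The mean increase of $Z$ is thus
\[
 \sum_{m=0}^k2^{\,h_i-|m-i|/2} \ \le \ 2^{h_i}\sum_{l\in\Z}2^{-|l|/2} \ = \ (3+2\sqrt2)\,2^{h_i}.
\]
We use $\log_2(Z+\Delta)-\log_2Z\le\Delta/(Z\ln2)$ and sum over $i$. This gives
\[
 G_0H(x) \ \le \ \frac{3+2\sqrt2}{\ln2} \ < \ 8.5
\]
for every settled $x$. On the other states, $G_0H$ is bounded by a constant that does not depend on $R$. By \eqref{eq:Unsettled} and \eqref{eq:ThetaH}, we conclude that $\theta'\le9$ for all large $R$.
\end{proof}

\section{Application: Product-form bounds in acyclic networks}

The comparison in \cite{Leskela} was motivated by the product-form bound of van~Dijk and van~der~Wal \cite{DW} for two queues in series. We now derive a version of that bound for any acyclic network of depth $\ell$.

Let node $i$ have capacity $s_i\ge1$ and an increasing service rate $\delta_i$ with $\delta_i(0)=0<\delta_i(1)$. Let $\delta_0\equiv\beta>0$ be the offered arrival rate, let $s_0=\infty$, and let $(p_{i,j})$ be a stochastic matrix on $N\cup\{0\}$ supported on $L$. The network with blocking is the process $X'$ with the locally monotone rates
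\[
 \alpha_{i,j}'(x) \ = \ \delta_i(x_i)\,p_{i,j}\,1(x_j<s_j).
\]
As a reference process $X$ we use the standard modification in which a full node halts the arrivals and all other nodes (see \cite{Dijk}):
\[
 \alpha_{i,j}(x) \ = \ \delta_i(x_i)\,p_{i,j}\,1(x_l<s_l\ \text{for all}\ l\ne i).
\]
Its states have at most one full node, and $X'$ is a speed-up of $X$.

Let $\lambda$ solve the traffic equations $\lambda_j=\sum_i\lambda_ip_{i,j}$ with $\lambda_0=\beta$. Define $g_i(m)=\prod_{l=1}^m\lambda_i/\delta_i(l)$, and let $\pi(x)$ be proportional to $\prod_{i\in N}g_i(x_i)$. Every transition of $X$ has the form $y+e_i\mapsto y+e_j$, where $y$ has no full node, and it carries the probability flux $\pi(y)\lambda_ip_{i,j}$. By the traffic equations, $\pi$ is stationary. It is the only stationary distribution, because the empty state can be reached from every state. Hence $\theta=\beta\,\pi(\text{no node is full})$, and Theorem~\ref{the:Main} yields
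\[
 \theta' \ \ge \ \frac{\beta}{\min\{\ell,\,1+\ell/2\}}
 \left(1+\sum_{i\in N}\frac{g_i(s_i)}{g_i(0)+\dots+g_i(s_i-1)}\right)^{-1}.
\]
We do not claim that the depth factor is optimal for this particular reference process. For two queues in series, the rates of the only internal link agree. Theorem~\ref{the:Strong} with $D=\emptyset$ then removes the factor and recovers the ordering of admitted jobs in \cite[Section~4]{Leskela}.

\section{Conclusions}

The rate conditions that order flows in a linear network do not order even the mean throughputs of a general one, and two nodes suffice to show this. For finite state spaces they do imply a comparison on every topology. Its optimal constant is $\min\{v,1+v/2\}$ in terms of the mean route length $v$ of the faster network. A loss proportional to the number of nodes occurs already with unit buffers, constant rates and bounded degrees.

Three constants are not determined here: (i) the worst ratio for acyclic networks with an odd number of nodes, which we know to within $1/2$; (ii) the worst ratio for acyclic exclusion networks with $n$ nodes, which we know up to a constant factor; and (iii) the best factor in the strong stochastic order for arbitrary speed-ups at depth $\ell\ge3$, which lies between $1+\lfloor\ell/2\rfloor$ and $\ell$.

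\end{document}
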